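# The optimal trade-off between samples and path length for the stochastic shortest path problem on sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how short a path can be found in a random stochastic graph with a limited number of edge samples. The graph is a known directed Erdős–Rényi graph with $n$ nodes and constant mean out-degree $c>1$. The expected edge lengths are hidden, and are drawn independently from a non-degenerate distribution on a compact interval of positive numbers. For $0<\theta<1/2$, we give an explicit function $\ell(\theta)$ such that, with high probability, no algorithm taking $n^\theta$ samples returns a path of expected length below $\ell(\theta)\ln n-O(\ln\ln n)$. The bound holds even for noiseless samples, and it covers every method based on learning automata. An algorithm with direct access to the edges attains it, up to $O(\ln\ln n)$, under light-tailed noise. For each fixed approximation ratio in an explicit range, this determines the number of samples needed up to a polylogarithmic factor.

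*Keywords:* Stochastic graph, shortest path problem, sampling, lower bound, random graph, learning automata

## 1. Introduction

In many routing problems, the length of an edge is random and its distribution can be learned only by sampling. Such a network is described by a *stochastic graph* $G=(V,E,\mathcal F)$, where $(V,E)$ is a known directed graph and $\mathcal F$ assigns an unknown length distribution to each edge. Let $w_e$ be the expected length of edge $e$, and let $\bar L_\pi=\sum_{e\in\pi}w_e$ for a simple path $\pi$. The *stochastic shortest path problem* (SSPP) asks for a path $\pi^*$ from a source $v_s$ to a destination $v_d$ that minimizes $\bar L_\pi$.

Beigy and Meybodi [1] use distributed learning automata (DLA) to choose the edges to sample, with the aim of spending few samples away from $\pi^*$. One of their benchmarks consists of random graphs whose expected edge lengths are uniform on $[6,200]$. They observe that the number of iterations changes little with the number of nodes, and that their algorithm improves quickly at first and slowly afterwards. They leave a finite-time analysis for future work. Their observations raise a question about all sampling methods: on a random graph, how good a path can $q$ samples buy?

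In this paper, we answer this question when the mean out-degree $c>1$ is constant and the $w_e$ are independent copies of a non-constant variable $w\in[a,b]$, with $a>0$. Put

$$\gamma=\ln c,\qquad \psi(\tau)=-\ln\mathbb E\,\mathrm e^{-\tau w},$$

let $\lambda>0$ solve $\psi(\lambda)=\gamma$, and define

$$g(\theta,\tau)=\frac{2\theta}{\lambda}+\frac{(1-\theta)\psi(\tau)}{\gamma\tau}-\frac{\theta}{\tau},
\qquad
\ell(\theta)=\max_{0<\tau\le\lambda}g(\theta,\tau). \tag{1}$$

For $0<\theta<1/2$, the smallest expected length attainable with $n^\theta$ samples is $\ell(\theta)\ln n\pm O(\ln\ln n)$ (Theorems 1 and 2). The function $\ell$ reaches $1/\lambda$, the coefficient of the true shortest path, before $\theta=1/2$. Thus (1) describes the whole trade-off for polynomial budgets.

The main contribution is the lower bound. An algorithm that knows the graph may sample anywhere, and $q$ well-chosen edges can contain far more than $q$ paths. A direct union bound over sampled paths is therefore too weak. We give the algorithm extra information, so that the revealed part of the graph always has a rigid structure. Every route to the destination then contains a long segment from a list of about $q$ segments, each of which was listed before any of its lengths was seen.

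Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents and analyzes the algorithm. Section 5 proves the lower bound. Section 6 derives the consequences for sample complexity, and Section 7 concludes.

## 2. Related work

Earlier work can be divided into three groups according to what the algorithm knows.

In the first group, the graph is known and the lengths are hidden. The DLA algorithms in [1, 2] belong here, and their analyses concern the limit of infinitely many samples. Ryzhov and Powell [3] formulated the Bayesian problem with a fixed measurement budget and proposed a knowledge-gradient policy. Dellin and Srinivasa [4] studied lazy edge evaluation, for which Haghtalab et al. [5] proved matching bounds on worst-case graphs. Karntikoon et al. [6] bounded the number of queries needed for approximate routing under structural assumptions on the graph.

In the second group, the graph is explored together with its lengths. The average cost of bidirectional search was analyzed by Luby and Ragde [7]. For undirected sparse random graphs with continuous lengths, Bhamidi, van der Hofstad and Hooghiemstra [8] found the limit law of the shortest length, whose leading term is $(\ln n)/\lambda$. They also noted that inspecting about $\sqrt n$ edges suffices. Alon et al. [9] proved that $\Omega(\sqrt n)$ queries are needed to find any connecting path in a hidden random regular graph of constant degree. Instance optimality of bidirectional search is studied in [10, 11]. The bound in [9] does not apply when the graph is known, since a connecting path is then free.

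In the third group, the graph is a tree with random lengths and every leaf is an acceptable destination. Karp and Pearl [12] showed, for binary lengths, that a nearly optimal path can be found in expected time linear in the depth. Our result shows that with a prescribed destination in a random graph, the cost is exponential in the number of edges on the path.

We know of no published result that determines the attainable length as a function of the budget in our model. Several of our tools have precedents. Closing a set under small dense extensions goes back to Shelah and Spencer [13], and related closures were used against adaptive satisfiability algorithms in [14]. Local sparsity of random graphs is used for other lower bounds in [15]. Lemma 3 uses a version of Nerman's martingale [16], and Lemma 4 is the standard tilting argument.

## 3. Random stochastic graphs

Fix $c>1$, numbers $0<a<b$, and a distribution $\mu$ on $[a,b]$ that is not a point mass. The graph has $n$ nodes, including two fixed nodes $v_s\ne v_d$. Each ordered pair of distinct nodes is an edge independently with probability $c/n$. The values $w_e$ are independent with distribution $\mu$. The probability that $v_d$ is reachable from $v_s$ stays bounded away from zero [17].

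Given these values, all samples are independent, and a sample of $e$ has a distribution $f_{w_e}$ with mean $w_e$. For the upper bound only, we assume that $\sup_w\int \mathrm e^{\eta|x|}f_w(dx)<\infty$ for some $\eta>0$. This includes bounded samples, exponential samples, and normal samples of fixed variance.

An *algorithm with budget $q$* sees $(V,E)$, $v_s$ and $v_d$, and adaptively takes at most $q$ samples from edges of its choice. It may be randomized, may know $\mu$ and $(f_w)$, and has unlimited computing time. It returns a simple path $\pi$ from $v_s$ to $v_d$, which may contain unsampled edges. If it returns no path, we set $\bar L_\pi=\infty$.

We write $\Lambda=\ln n$. We fix $\delta\in(0,1/4)$ and assume

$$q=n^\theta,\qquad \delta\le\theta\le\tfrac12-\delta, \tag{2}$$

where $\theta$ may depend on $n$. Implied constants depend only on the model and on $\delta$. "With high probability" (whp) means with probability tending to one over the graph, the values $w_e$, the samples and the algorithm's choices.

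The tilted distribution $\mu_\tau(dw)=\mathrm e^{\psi(\tau)-\tau w}\mu(dw)$ has mean $\psi'(\tau)$ and variance $-\psi''(\tau)>0$. Define

$$I(\tau)=\psi(\tau)-\tau\psi'(\tau),\qquad \alpha=\frac{I(\lambda)}{\gamma+I(\lambda)}.$$

We have $I(0)=0$ and $I'(\tau)=-\tau\psi''(\tau)>0$ for $\tau>0$. Also $I(\lambda)=\gamma-\lambda\psi'(\lambda)<\gamma$, so $0<\alpha<1/2$.

**Lemma 1.** *Let $0<\theta<1/2$.*

*(a) For each $\tau\in(0,\lambda]$, the function $g(\cdot,\tau)$ is nonincreasing.*

*(b) The maximum in (1) is attained at a unique point $\tau_\theta$, which is continuous in $\theta$. With $\kappa=(1-2\theta)/(\gamma-I(\tau_\theta))$,*

$$0<\kappa\le\frac{1-\theta}{\gamma},\qquad \ell(\theta)=\frac{2\theta}{\lambda}+\kappa\,\psi'(\tau_\theta). \tag{3}$$

*(c) We have $\ell(0+)=\mathbb E[w]/\gamma$, $\ell'<0$ on $(0,\alpha)$, and $\ell=1/\lambda$ on $[\alpha,1/2)$. As $\theta\uparrow\alpha$, $\ell(\theta)-1/\lambda=\Theta((\alpha-\theta)^2)$.*

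*Proof.* We have $\partial_\theta g=-h(\tau)$, where

$$h(\tau)=\frac{\psi(\tau)}{\gamma\tau}+\frac1\tau-\frac2\lambda,\qquad h'(\tau)=-\frac{1+I(\tau)/\gamma}{\tau^2}<0,\qquad h(\lambda)=0.$$

This proves (a).

Next, $\partial_\tau g=\tau^{-2}[\theta-(1-\theta)I(\tau)/\gamma]$. If $\theta\le\alpha$, the maximizer solves $I(\tau_\theta)=\gamma\theta/(1-\theta)$. Then $\kappa=(1-\theta)/\gamma$ and $\theta=\kappa I(\tau_\theta)$, which gives (3). If $\theta\ge\alpha$, then $\tau_\theta=\lambda$, $\ell(\theta)=1/\lambda$ and $\kappa\psi'(\lambda)=(1-2\theta)/\lambda$. In this case the upper bound on $\kappa$ is equivalent to $(1-\theta)I(\lambda)\le\theta\gamma$, which holds. This proves (b).

On $(0,\alpha]$, the function $\tau_\theta$ is smooth with positive derivative, and $\ell'(\theta)=-h(\tau_\theta)$. It equals $\lambda$ at $\alpha$ and tends to zero as $\theta\to0$. Part (c) follows from (3) and the properties of $h$. □

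Under (2), both $\tau_\theta$ and $\kappa$ are bounded away from zero.

**Lemma 2.** *For $\rho\ge0$, the expected number of simple paths $\pi$ starting at $v_s$ with $\bar L_\pi\le\rho$ is at most $(1+\rho/a)\mathrm e^{\lambda\rho}$. The same holds for paths ending at $v_d$.*

*Proof.* Such a path has $j\le\rho/a$ edges. By Markov's inequality, a sum of $j$ independent copies of $w$ is at most $\rho$ with probability at most $\mathrm e^{\lambda\rho}c^{-j}$. Each $j$ therefore contributes at most $n^j(c/n)^j\mathrm e^{\lambda\rho}c^{-j}=\mathrm e^{\lambda\rho}$. □

## 4. Algorithm for finding a short path with a fixed budget

The algorithm grows two small search trees, one from each end. It then uses the known graph to list the connections between them that have few edges, and samples all of these. It does not need to know $\mu$ beyond the bounds $a$ and $b$.

To *estimate* an edge $e$ means to average $\lceil\Lambda^4\rceil$ of its samples and move the result to the nearest point $\hat w_e$ of $[a,b]$. Each edge is estimated at most once.

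---

**Algorithm 1.** Sampling with budget $q$.

**Require:** the graph $(V,E)$, the nodes $v_s,v_d$, and the numbers $q,c,a,b$.

**Ensure:** a path from $v_s$ to $v_d$, or failure.

1. Set $N=\lfloor q/\Lambda^5\rfloor$ and $k=\lfloor\log_c(n/(N\Lambda^7))\rfloor$.
2. Give $v_s$ the label $d(v_s)=0$. The *frontier* consists of the labelled nodes not yet expanded. Repeat the following $N$ times, or until the frontier is empty. Expand a frontier node $u$ of smallest label: for each edge $(u,v)$ with $v$ unlabelled, estimate the edge and set $d(v)=d(u)+\hat w_{uv}$.
3. Run the same search backwards from $v_d$, with separate labels. Let $U$ and $U'$ be the two final frontiers.
4. If no node has both labels, estimate every edge of every *bridge*. A bridge is a simple path from $U$ to $U'$ with at most $k$ edges and no labelled interior node.
5. Among the paths from $v_s$ to $v_d$ made of estimated edges, return one of minimum estimated length.

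The algorithm fails if it would exceed its budget or if step 5 finds no path.

---

### 4.1. An illustrative example

Take $\mu$ uniform on $[6,200]$, as in [1], and $c=5$. Then $1/\lambda\approx44.94$ and $\alpha\approx0.249$.

For $\theta=0.1$, each search reaches distance about $4.5\ln n$. There are $n^{0.1+o(1)}$ bridges, most with about $0.56\ln n$ edges. The best has average edge length about $70.1$, compared with $103$ for a typical bridge. The resulting path has length about $48.2\ln n$.

Table 1 lists other budgets. Its entries are evaluations of the asymptotic formula (1), not simulation results.

**Table 1:** The optimal trade-off for $c=5$ and $\mu$ uniform on $[6,200]$.

| $\theta$ | $0+$ | 0.05 | 0.10 | 0.15 | 0.20 | $\ge\alpha$ |
|---|---|---|---|---|---|---|
| $\ell(\theta)$ | 64.0 | 51.8 | 48.2 | 46.2 | 45.2 | 44.9 |
| Ratio to the shortest path | 1.424 | 1.153 | 1.072 | 1.029 | 1.007 | 1 |

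### 4.2. Analytical study of the algorithm

**Theorem 1.** *In the model of Section 3, under (2), there is a constant $C$ such that whp either $v_d$ is unreachable from $v_s$, or Algorithm 1 returns a path $\pi$ with*

$$\bar L_\pi\le\ell(\theta)\ln n+C\ln\ln n.$$

We analyze the algorithm without its budget cap, and check that whp the cap is not reached. We may attach to each ordered pair, in advance and independently, its edge indicator and its values $w$ and $\hat w$. The tail assumption gives $\mathbb E|\hat w-w|=O(\Lambda^{-2})$. Bernstein's inequality gives $\mathbb P[|\hat w-w|>1/\Lambda]\le\mathrm e^{-\Omega(\Lambda^2)}$, so whp

$$|\hat w_e-w_e|\le1/\Lambda\quad\text{for all }e. \tag{4}$$

The proof of the theorem needs two more lemmas.

**Lemma 3.** *Whp, if $v_d$ is reachable from $v_s$, then each search completes $N$ expansions, labels at most $2cN$ nodes, and ends with at least $(c-1)N/2$ frontier nodes. All its labels are at most $(\ln N)/\lambda+O(\ln\Lambda)$.*

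*Proof.* By symmetry, it suffices to treat the forward search. If it ends early, fewer than $N$ nodes are reachable from $v_s$. The probability that this happens and $v_d$ is one of them is at most $N/(n-1)=o(1)$.

Let $D_i$ be the number of labelled nodes after $i$ expansions, so the frontier has $F_i=D_i-i$ nodes. While the search runs, $D_{i+1}-D_i$ is conditionally binomial with parameters $n-D_i$ and $c/n$. The martingale part of $D_i$ thus has increments of conditional variance at most $c$.

Put $m=\lceil\ln\Lambda\rceil$. Apply Doob's inequality on dyadic intervals. With probability $1-O(m^{-1/3})$, this martingale has absolute value at most $i^{2/3}$ for all $i\ge m$. On that event, every index $i\in[m,N]$ reached by the search satisfies

$$D_i\le2ci,\qquad F_i\ge(c-1)i/2. \tag{5}$$

The second inequality uses the first, which shows that the conditional means of the increments are $c-O(N/n)$.

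To control the labels, let $Y_i$ be the sum of $\mathrm e^{-\lambda d(v)}$ over the frontier after $i$ expansions, and let $y_i$ be its largest term. Nodes are expanded in nondecreasing order of label, so frontier labels differ by at most $b$. Hence $y_i\le\mathrm e^{\lambda b}Y_i/F_i$. Moreover,

$$Y_{i+1}-Y_i=y_i(\zeta_i-1),$$

where $\zeta_i$ is the sum of $\mathrm e^{-\lambda\hat w}$ over the edges that assign new labels. Given the past, $\zeta_i$ has variance at most $c$. While (5) holds, its conditional mean is

$$(1-D_i/n)\,c\,\mathbb E\,\mathrm e^{-\lambda\hat w}=1+O(\Lambda^{-2}).$$

Condition on the first $m$ expansions, with (5) true at $m$. Let $T$ be the first $i\ge m$ at which $i=N$, or (5) fails, or $|Y_i-Y_m|>Y_m/2$. For $m\le i<T$ we have $y_i=O(Y_m/i)$. Therefore $(Y_T-Y_m)/Y_m$ is the sum of a drift of size $O(\Lambda^{-2}\sum_{i\le N}1/i)=O(1/\Lambda)$ and a martingale term of variance $O(\sum_{i\ge m}i^{-2})=O(1/m)$. By Chebyshev's inequality, the third stopping condition has probability $O(1/m)$.

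Thus whp a completed search satisfies (5) and $Y_N\ge Y_m/2\ge\mathrm e^{-\lambda bm}/2$. Since $F_N\le2cN$, the smallest frontier label is at most $\ln(4cN)/\lambda+bm$. No label exceeds this by more than $b$. □

**Lemma 4.** *Let $S_j$ be a sum of $j$ independent copies of $w$. There is a constant $c_1>0$ such that, for all large $j$, all $\tau\in(0,\lambda]$ and all $0\le y\le\sqrt j$,*

$$\mathbb P[S_j\le j\psi'(\tau)+y]\ge c_1j^{-1/2}\,\mathrm e^{-jI(\tau)+\tau y}.$$

*Proof.* The distributions $\mu_\tau$, $0\le\tau\le\lambda$, are supported on $[a,b]$ and have variances bounded away from zero. By the Berry–Esseen theorem, the distribution function of $S_j$ under $\mu_\tau$ is uniformly within $O(j^{-1/2})$ of the corresponding normal one. So, for a large constant $C_0$ and all large $j$, the event

$$y-C_0\le S_j-j\psi'(\tau)\le y$$

has tilted probability at least $j^{-1/2}$. On this event, the density of the original law with respect to the tilted law is $\mathrm e^{\tau S_j-j\psi(\tau)}\ge\mathrm e^{-jI(\tau)+\tau y-\lambda C_0}$. □

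*Proof of Theorem 1.* Condition on the two searches, and assume the conclusions of Lemma 3. Suppose first that no node has both labels.

The searches depend only on pairs whose tail was expanded forwards or whose head was expanded backwards. No such pair can belong to a bridge. The pairs that can belong to bridges therefore keep their original independent distributions.

Both frontiers have size $\Theta(N)$, and $n-O(N)$ nodes are unlabelled. Hence the expected number of bridges with $j\le k$ edges is $\Theta(N^2c^j/n)$. The expected number of edges on all bridges is $O(kN^2c^k/n)=o(N)$. Whp the algorithm thus estimates $O(N)$ edges and takes $O(N\Lambda^4)<q$ samples.

Let $\tau=\tau_\theta$ and $j=\min\{k,\lfloor\kappa\Lambda\rfloor\}$. By (3), $j=\kappa\Lambda+O(\ln\Lambda)$. For a constant $A$, let $Z$ count the bridges $P$ with exactly $j$ edges and $\bar L_P\le j\psi'(\tau)+A\ln\Lambda$. Lemma 4 and the identity $\kappa(\gamma-I(\tau))=1-2\theta$ give

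$$\ln\mathbb EZ\ge2\ln N-\Lambda+j(\gamma-I(\tau))+\tau A\ln\Lambda-O(\ln\Lambda)\ge\tau A\ln\Lambda-O(\ln\Lambda).$$

The implied constants do not depend on $A$. Choose $A$ so that $\mathbb EZ\to\infty$.

Potential bridges with no common edge contribute independent indicators to $Z$. Fix a potential bridge $P$ with $j$ edges, and consider another one $P'$ with $j$ edges that shares an edge with $P$. The common edges form $p\ge1$ maximal runs. Their lengths and their positions in both paths can be specified in at most $k^{3p}$ ways. The other edges of $P'$ form at least $\max\{1,p-1\}$ maximal runs. Each of these has at most one end not already specified, and that end lies in $U$ or $U'$. Such a run with $i$ edges thus has at most $2cNn^{i-1}$ choices, each present with probability $(c/n)^i$. Consequently,

$$\sum_{P'}(c/n)^{|P'\setminus P|}\le\sum_{p\ge1}k^{3p}c^k\Big(\frac{2cN}{n}\Big)^{\max\{1,p-1\}}=O\Big(\frac{k^6Nc^k}{n}\Big)=o(1).$$

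It follows that $\operatorname{Var}Z\le(1+o(1))\mathbb EZ$, so $Z>0$ whp.

Join a bridge counted by $Z$ to the two search trees. By Lemma 3, (3) and (4), the resulting path has estimated length at most

$$\frac{2\ln N}{\lambda}+j\psi'(\tau)+O(\ln\Lambda)\le\ell(\theta)\Lambda+O(\ln\Lambda).$$

If instead some node has both labels, the two trees already contain a path satisfying this bound, and only $O(N)$ edges are estimated.

Finally, all $w_e$ and $\hat w_e$ are at least $a$. By (4), the true and estimated lengths of the returned path differ by a factor $1+O(1/\Lambda)$, which changes the bound by $O(1)$. □

## 5. Lower bound for all sampling algorithms

The following theorem is the main result of the paper.

**Theorem 2.** *In the model of Section 3, under (2), there is a constant $C$ such that the output $\pi$ of any algorithm with budget $q$ satisfies, whp,*

$$\bar L_\pi\ge\ell(\theta)\ln n-C\ln\ln n.$$

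*This holds even if one sample of an edge reveals its expected length exactly.*

We first give some definitions and prove two lemmas about the graph alone. For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. For $X\subseteq V\setminus S$, the *excess* of $X$ over $S$ is

$$r_S(X)=|E(S\cup X)|-|E(S)|-|X|.$$

Let $K\ge3$ be an integer. A nonempty set $X\subseteq V\setminus S$ is a *$K$-extension* of $S$ if every node of $X$ has a predecessor in $S\cup X$, and

$$|X|\le K^2,\qquad |X|\le K\,r_S(X).$$

The set $S$ is *$K$-closed* if it has no $K$-extension. It is then also $K'$-closed for $3\le K'\le K$. To *close* $S$, we add inclusion-minimal $K$-extensions, chosen by a fixed rule, until none remains. This operation uses no lengths.

Every node of a minimal extension $X$ meets at least two edges of $E(S\cup X)$. Otherwise it meets only one incoming edge, and deleting it preserves both the predecessor condition and the excess. The remaining set is nonempty because its excess is positive, which contradicts minimality.

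An *exit path* of a $K$-closed set $S$ is a simple path with $K-1$ edges whose first node is in $S$ and whose other nodes are outside $S$.

**Lemma 5.** *Let $S$ be $K$-closed.*

*(a) Every simple path that has both ends in $S$ and visits a node outside $S$ contains an exit path.*

*(b) At most $2K^2$ exit paths end at any given node.*

*Proof.* (a) Let $X$ be a maximal run of consecutive nodes of the path outside $S$. The path gives each node of $X$ a predecessor and supplies $|X|+1$ edges, so $r_S(X)\ge1$. Since $X$ is not an extension, $|X|>K$. The node before the run and the first $K-1$ nodes of the run form an exit path.

(b) We begin with an observation. Consider $m$ distinct simple paths that start in $S$, then stay outside $S$, and end at a common node outside $S$. Let $X$ be the set of their nodes outside $S$. Every node of $X$ has a predecessor in $S\cup X$. In the graph induced by $S\cup X$, delete $E(S)$, identify all nodes of $S$, and ignore directions. The resulting multigraph is connected, and its cycle space over $\mathbb F_2$ has dimension $r_S(X)$. The symmetric differences of the $m$ paths with the first one are distinct elements of this space. Hence

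$$m\le2^{r_S(X)}. \tag{6}$$

Fix a node $z$, and put $t=\lfloor(K-1)/2\rfloor$. Call the node reached after $t$ edges the *midpoint* of an exit path. Two exit paths with the same midpoint agree up to it. Otherwise their initial parts give a set with at most $2t\le K$ nodes and, by (6), excess at least one. Such a set is an extension.

Three exit paths to $z$ with the same midpoint would therefore cover at most $t+3(K-1-t)\le2K$ nodes outside $S$. By (6), this set has excess at least two, so it too is an extension. Thus each midpoint belongs to at most two exit paths to $z$.

It remains to count the midpoints. Choose exit paths to $z$ one at a time, each containing a node outside $S$ missed by the earlier ones. The first gives excess at least zero. Each later path increases the excess of the union by at least one. Indeed, every new node brings its incoming edge, and the last new node, which is not $z$, also brings an edge to an old node. A union of $K$ chosen paths would have excess at least $K-1$ and at most $K(K-1)$ nodes outside $S$, so it would be an extension. The selection therefore stops after fewer than $K$ paths, and there are at most $K^2$ midpoints. □

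Next we show that closing a set does not enlarge it much. A pair $(B,Y)$ of disjoint node sets, with $Y\neq\emptyset$, is *$K$-dense* if both of the following hold:

- every node of $Y$ has a predecessor in $B\cup Y$ and meets at least two edges of $E(B\cup Y)$;
- $r_B(Y)\ge|Y|/K$.

**Lemma 6.** *Let $\Lambda^8\le Q\le\sqrt n$ and $K=\lfloor\log_c(n/(Q\Lambda^6))\rfloor$.*

*(a) For large $n$, with probability at least $1-1/n$, there is no $K$-dense pair with $|B|\le Q$ and $Q\Lambda^2\le|Y|\le2Q\Lambda^2$.*

*(b) Whp, $\{v_s,v_d\}$ is $K$-closed.*

*Proof.* Fix a set $B$ and an integer $y\ge|B|/2$. We count possible dense pairs with $|Y|=y$ and $r_B(Y)=r\ge y/K$, together with the $y+r$ edges of $E(B\cup Y)$ that meet $Y$. Select one incoming edge for each node of $Y$, and call its tail the *parent* of that node. Call the other $r$ edges *extra*.

There are at most $n^y/y!$ choices of $Y$, and at most

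$$\binom{9y^2}{r}\le(9\mathrm e\,yK)^r$$

choices of the extra edges. Suppose these edges meet $i\le2r$ nodes of $Y$. Each of the other $y-i$ nodes of $Y$ meets a second edge, so it is the parent of a node of $Y$. Choose one child for each of them. These children are distinct, which leaves at most $y!/i!$ choices. The remaining $i$ nodes each have at most $3y$ possible parents. The number of parent assignments is therefore at most

$$y!\,\frac{(3y)^i}{i!}=y!\,(3K)^i\frac{(y/K)^i}{i!}\le y!\,(3K)^{2r}\mathrm e^{y/K}\le y!\,(9\mathrm eK^2)^r.$$

All selected edges are present with probability $(c/n)^{y+r}$, and $c^y\le c^{Kr}$. So the probability of a dense pair with this $B$ and this $y$ is at most

$$\sum_{r\ge y/K}\Big(\frac{81\mathrm e^2\,yK^3c^{K+1}}{n}\Big)^r\le\sum_{r\ge y/K}\Big(\frac{C_1y}{Q\Lambda^3}\Big)^r, \tag{7}$$

for a constant $C_1$. Here we used $K\le\Lambda/\gamma$ and $c^K\le n/(Q\Lambda^6)$.

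In (a), the base in (7) is at most $2C_1/\Lambda$, and $r\ge\gamma Q\Lambda$. There are at most $(n+1)^Q\le\mathrm e^{2Q\Lambda}$ sets $B$ and at most $2Q\Lambda^2$ values of $y$. The total probability is at most

$$4Q\Lambda^2\,\mathrm e^{2Q\Lambda}\,(2C_1/\Lambda)^{\gamma Q\Lambda}\le1/n.$$

In (b), a minimal extension of $B=\{v_s,v_d\}$ would give a dense pair with $1\le y\le K^2$. The sum of (7) over these $y$ is $O(K^4/(Q\Lambda^3))=o(1)$. □

*Proof of Theorem 2.* We may assume that the algorithm *queries* exact values $w_e$, since it can then simulate the samples. We may also fix its random choices. An output with more than $\Lambda^2$ edges has length more than $a\Lambda^2$ and satisfies the theorem. Otherwise, let the algorithm finish by querying all edges of its output. It makes at most $q+\Lambda^2$ queries in total.

**Step 1: the revealing process.** Let $J$ be the least integer with $\Lambda^{4J}\ge q$, so $1\le J\le\Lambda$ for large $n$. Put

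$$\rho_j=\frac{4j\ln\Lambda}{\lambda},\qquad Q_j=\Lambda^{4j+4},\qquad K_j=\Big\lfloor\log_c\frac{n}{Q_j\Lambda^6}\Big\rfloor.$$

For $1\le j\le J$, we have $\Lambda^8\le Q_j\le q\Lambda^8\le\sqrt n$. Call the graph *good* if the conclusion of Lemma 6(a) holds for $Q_1,\dots,Q_J$, the set $\{v_s,v_d\}$ is $K_1$-closed, and $(v_s,v_d)$ is not an edge. The graph is good whp.

On a good graph, we make queries in $J$ phases.

- In phase $j<J$, run Dijkstra's algorithm forwards from $v_s$ and backwards from $v_d$, up to radius $\rho_j$. This queries every edge whose tail is within distance $\rho_j$ from $v_s$, and every edge whose head is within distance $\rho_j$ to $v_d$.
- In phase $J$, run the given algorithm, showing it only the answers to its own queries.

Throughout, we maintain a set $S$, initially $\{v_s,v_d\}$. The revealed values are exactly those of $E(S)$. At each query of phase $j$, we add the ends of the queried edge to $S$ and close the result with parameter $K_j$, obtaining $S'$. Only then do we reveal the values of $E(S')\setminus E(S)$ and answer the query. Since the $K_j$ are nonincreasing, $S$ is $K_j$-closed before every query of phase $j$.

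We abort if a phase $j$ attempts more than $2\Lambda^{4j+3}$ queries. Phase $J$ never does. For $j<J$, a simple path uses no outgoing edge of its last node and no incoming edge of its first node. Lemma 2 thus bounds the expected number of queries in phase $j$ by $2c(1+\rho_j/a)\mathrm e^{\lambda\rho_j}=O(\Lambda^{4j+1})$. By Markov's inequality, the probability of aborting is $O(J\Lambda^{-2})=o(1)$.

**Step 2: the revealed set stays small.** We claim that on a good graph

$$|S|\le2Q_j\Lambda^2\quad\text{throughout phase }j. \tag{8}$$

At any moment of phase $j$, let $Y$ consist of the nodes added by extensions during this phase, and let $B$ be the rest of the current set. By induction on $j$,

$$|B|\le2Q_{j-1}\Lambda^2+4\Lambda^{4j+3}\le Q_j.$$

Each extension $X$ brings at least $|X|(1+1/K_j)$ new edges, all meeting $X$, and different extensions bring disjoint sets of edges. The extensions are minimal, so $(B,Y)$ is $K_j$-dense whenever $Y$ is nonempty. The size of $Y$ grows by at most $K_j^2\le Q_j\Lambda^2$ at a time, so it cannot jump over the range excluded in Lemma 6(a). Hence $|Y|<Q_j\Lambda^2$, which proves (8).

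**Step 3: every window is long.** Consider a query of phase $j$ that changes $S$ to $S'$. A *window* of this query is an exit path of $S$, with $K_j-1$ edges, whose nodes all lie in $S'$. By Lemma 5(b), the query has at most $2K_j^2|S'\setminus S|$ windows. By (8), phase $j$ has $O(Q_j\Lambda^4)$ windows in total, whatever the values $w_e$ are.

Condition on a good graph. The set $S'$ and the windows of a query are determined by the values revealed before that query. Every edge of a window has its head outside $S$, so its value has not yet been revealed. Given the past, the length of each window is therefore a sum of $K_j-1$ independent copies of $w$. Summing conditional expectations over the queries of phase $j$ gives

$$\mathbb E\sum_{W\text{ a window of phase }j}\mathrm e^{-\tau\bar L_W}\le O(Q_j\Lambda^4)\,\mathrm e^{-(K_j-1)\psi(\tau)}.$$

Take $\tau=\tau_\theta$. By Markov's inequality, with probability $1-O(J\Lambda^{-2})$, every window $W$ of every phase $j$ satisfies

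$$\bar L_W\ge\frac{(K_j-1)\psi(\tau)-\ln(Q_j\Lambda^6)}{\tau}. \tag{9}$$

**Step 4: the output contains a window.** Assume that the graph is good, the process does not abort, (9) holds, and the algorithm returns a path $\pi$ with at most $\Lambda^2$ edges. The final set contains all nodes of $\pi$. The initial set does not, because $(v_s,v_d)$ is not an edge.

Consider the query $S\to S'$ after which the set first contains all nodes of $\pi$, and let $j$ be its phase. The path $\pi$ has both ends in $S$ and visits a node outside $S$. By Lemma 5(a), it contains an exit path $W$ of $S$. This is a window of the query.

No edge of $W$ was queried in an earlier phase. Its first node is therefore at distance at least $\rho_{j-1}$ from $v_s$, and its last node is at distance at least $\rho_{j-1}$ to $v_d$. For $j=1$ this is trivial, since $\rho_0=0$. Thus $\bar L_\pi\ge2\rho_{j-1}+\bar L_W$.

Put $x=\lambda\rho_{j-1}$. The choice of $J$ gives $0\le x\le\theta\Lambda$. Also,

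$$\ln Q_j=x+8\ln\Lambda,\qquad K_j-1\ge\frac{\Lambda-x}{\gamma}-O(\ln\Lambda).$$

Substituting in (9), and recalling that $\tau$ is bounded away from zero, we obtain

$$\bar L_\pi\ge\frac{2x}{\lambda}+\frac{(\Lambda-x)\psi(\tau)}{\gamma\tau}-\frac x\tau-O(\ln\Lambda)=g(x/\Lambda,\tau)\,\Lambda-O(\ln\Lambda).$$

By Lemma 1(a), $g(x/\Lambda,\tau)\ge g(\theta,\tau)=\ell(\theta)$. This proves the theorem. □

## 6. Sample complexity of the algorithms

The two theorems can be inverted to give the cost of a prescribed accuracy.

**Corollary 1.** *In the model of Section 3, fix $R$ with $1<R<\lambda\,\mathbb E[w]/\gamma$. Let $\theta_R\in(0,\alpha)$ be the unique solution of $\lambda\ell(\theta_R)=R$. There is a constant $D$ such that, conditionally on $v_d$ being reachable from $v_s$:*

*(a) with budget $n^{\theta_R}(\ln n)^{D}$, Algorithm 1 achieves $\bar L_\pi\le R\,\bar L_{\pi^*}$ whp;*

*(b) with budget $n^{\theta_R}(\ln n)^{-D}$, every algorithm achieves this with probability $o(1)$.*

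*Moreover, $\alpha-\theta_{1+\varepsilon}=\Theta(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* By Lemma 2 and symmetry among the possible destinations,

$$\mathbb P[\bar L_{\pi^*}\le\rho]\le\frac{(1+\rho/a)\mathrm e^{\lambda\rho}}{n-1}.$$

This is $o(1)$ for $\rho=(\Lambda-2\ln\Lambda)/\lambda$. Together with Theorem 1 at $\theta=\alpha$, it gives $\bar L_{\pi^*}=\Lambda/\lambda+O(\ln\Lambda)$ whp, conditionally on reachability. Hence $R\,\bar L_{\pi^*}=\ell(\theta_R)\Lambda+O(\ln\Lambda)$.

For $\theta=\theta_R\pm D\ln\Lambda/\Lambda$, we have

$$\ell(\theta)\Lambda=\ell(\theta_R)\Lambda\mp\big(|\ell'(\theta_R)|+o(1)\big)D\ln\Lambda.$$

The constants in Theorems 1 and 2 do not depend on $D$, and $\ell'(\theta_R)<0$. A large enough $D$ therefore gives (a) and (b). The existence and uniqueness of $\theta_R$, and the last assertion, follow from Lemma 1(c). □

Thus, at fixed mean degree, no sampling method achieves a ratio in this range with a number of samples independent of $n$, or even polylogarithmic in $n$. On the other hand, accepting a relative error $\varepsilon$ lowers the exponent by order $\sqrt\varepsilon$. This is a quantitative counterpart of the diminishing returns observed in [1].

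The DLA algorithm of [1] is far from this optimum. It pays one sample per traversed edge and collects its samples along walks from the source. We read its initial random paths as such walks too. Until a walk first reaches $v_d$, the moves do not depend on which node is the destination. The first $q$ moves visit at most $q$ nodes other than $v_s$, so by symmetry they reach $v_d$ with probability at most $q/(n-1)$. In our model it therefore needs $\Omega(n)$ samples to traverse any source–destination path with constant probability, whatever its learning rate.

## 7. Conclusions

We determined the best path length attainable with a polynomial sampling budget on sparse directed random graphs with independent, bounded and positive expected edge lengths. The answer is given by (1), up to an additive $O(\ln\ln n)$. The lower bound applies to every adaptive sampling rule, so it limits all improvements of the DLA method in this model. The matching algorithm uses the known graph and samples edges directly.

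The results are asymptotic and assume a constant mean degree. They do not predict the measurements in [1], whose graphs have at most 1000 nodes. The proof of Lemma 6 uses the uniform edge probability $c/n$, and we leave open the trade-off for graphs with large hubs, such as stochastic Kronecker graphs.
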